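# Compatibility of Covariance and Concentration Graphs is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Any undirected graph can occur as the covariance graph of a distribution, and any can occur as the concentration graph. We show that no algorithm decides whether two given graphs occur together, that is, whether any causal model reproduces them both. The same construction shows that implication among marginal and saturated independence statements is undecidable, even for strictly positive distributions on finite sets.

## 1 INTRODUCTION

Two graphs are commonly used to summarize the associations among a set of variables [5]. The *covariance graph* records the dependencies seen when nothing is conditioned on. The *concentration graph* records those seen when everything else is conditioned on. For normal variables they are the patterns of non-zero entries in the covariance matrix and in its inverse. Pearl and Wermuth [17] asked when such summaries admit a causal interpretation.

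The known answers concern *stable* explanations, in which every observed independence is due to the structure of a directed acyclic graph (dag). For a covariance graph the question is tractable [17, 19]. For a concentration graph it amounts to deciding morality, which Verma and Pearl [20] proved $\mathcal{NP}$-complete; maximum degree five suffices for this [14]. An analyst whose graphs fail these tests may still appeal to hidden variables, selection, feedback, or effects that cancel. Every such model produces a distribution, and every distribution is produced by a complete dag. What remains to be decided, therefore, is whether the two graphs are consistent with each other.

This question looks as though it should be easy. A covariance graph asserts only marginal independencies, and a concentration graph only saturated ones, which mention every variable. Each of these two classes has a finite complete axiomatization and a polynomial inference algorithm [6, 7]. Implication among *arbitrary* independence statements is undecidable, by theorems of Li [12] and of Kühne and Yashfe [11], and so is implication from a pair of dags [13]. Those proofs, however, use conditioning sets of intermediate size. They also simulate algebra with functional dependencies, which a strictly positive distribution does not have. For scalar normal variables, Boege [2] showed that general inference is equivalent to the existential theory of the reals, and the geometry of the models defined by two graphs is studied in [3].

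We prove that consistency of the two graphs is undecidable. The difficulty depends on the explanations allowed:

| Explanation allowed | Complexity | |
|---|---|---|
| a stable dag | $\mathcal{NP}$-complete | Proposition 3.2, from [20] |
| scalar normal variables | $\exists\mathbb R$-complete | Theorem 3.3 |
| normal vectors, or arbitrary variables | undecidable | Theorem 6.1 |

Theorem 7.1 adds that inference from marginal and saturated statements together is undecidable for strictly positive finite distributions. Thus the two classical axiom systems have no effective complete common extension.

The idea is that a separation in one graph, together with missing edges in the other, forces a conditional expectation operator to factor. A factorization on the left or on the right acts as a push onto one of two stacks. The graphs can then be arranged so that the question whether two variables are independent depends on the outcome of a computation.

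## 2 PRELIMINARIES

Let $X_v$, $v\in V$, be finitely many random variables with values in standard Borel spaces. We write $A\perp B\mid C$ when $X_A$ and $X_B$ are independent given $X_C$. Such a statement is *marginal* if $C=\emptyset$ and *saturated* if $A\cup B\cup C=V$.

**2.1 Definition.** Let $G$ and $H$ be undirected graphs on $V$. A distribution *realizes* $(G,H)$ if, for all disjoint non-empty $A,B\subseteq V$:

1. $A\perp B\mid V\setminus(A\cup B)$ iff no edge of $G$ joins $A$ to $B$.
2. $A\perp B$ iff no edge of $H$ joins $A$ to $B$.

If such a distribution exists, the two graphs are *compatible*. □

The independencies in item 2 are those of the usual global reading of a covariance graph [9, 18]. We call a distribution *normal* if each $X_v$ is a finite-dimensional vector and the joint law is a non-singular Gaussian. It is *scalar normal* if all the dimensions are one. Every normal distribution realizes exactly one pair: $H$ marks the non-zero off-diagonal blocks of the covariance matrix, and $G$ marks those of its inverse.

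**2.2 Problem.** *Given $G$ and $H$, decide whether they are compatible.* □

**2.3 Example.** Let $G$ be the path $1-2-3$. It is not compatible with the graph whose edges are $13$ and $23$, since $1\perp3\mid2$ and $1\perp2$ imply $1\perp3$.

It is compatible with itself. Let $X_2$ have two independent normal coordinates, and let $X_1$ and $X_3$ be noisy copies of one coordinate each. No scalar normal distribution will do, because there $\rho_{13}=\rho_{12}\rho_{23}$. □

## 3 SUFFICIENT CONDITIONS FOR COMPATIBILITY

The *moral graph* of a dag joins two vertices if they are adjacent or share a child. A dag is a *stable explanation* of $(G,H)$ if $G$ is its moral graph and $H$ joins exactly the pairs with a common ancestor. Here a vertex counts as its own ancestor.

**3.1 Proposition.** *A pair with a stable explanation has a scalar normal realization.*

**Proof:** Take the linear model on the dag with unit noise variances and all coefficients equal to $\delta$, where $0<\delta<1/|V|$. A covariance is non-zero exactly when there is a common ancestor. The concentration of a pair with $j$ common children is $j\delta^2-\delta$ if the pair is adjacent, and $j\delta^2$ otherwise. □

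**3.2 Proposition.** *Existence of a stable explanation is $\mathcal{NP}$-complete.*

**Proof:** The dag is a certificate. For hardness we reduce from morality [20]. Given $G_0$, let $G$ consist of two disjoint copies of $G_0$ and a vertex $z$ adjacent to all others, and let $H$ be complete.

If $G_0$ is the moral graph of a dag, take two copies of that dag and make $z$ a parent of every other vertex. Conversely, in any dag with moral graph $G$ the parents of $z$ form a clique, so they miss one of the copies. The dag induced on that copy has moral graph $G_0$. □

**3.3 Theorem.** *Existence of a scalar normal realization is $\exists\mathbb R$-complete, even when $G$ is chordal.*

**Proof:** The conditions $\Sigma=AA^\top$ and $\Sigma K=I$, with the prescribed zeros and non-zeros, form an existential sentence over the reals.

For hardness we use the fact that real representability of matroids of rank three is $\exists\mathbb R$-complete [10], a form of Mnëv's theorem [16]. We may assume the matroid is simple. Let $V$ consist of its points, its lines, and a set $E$ of three further vertices. Let $G$ have all edges that meet $E$; this graph is chordal. Let $H$ have all edges except those joining a point to a line through it.

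In a scalar normal realization,
$$\Sigma_{pl}=\Sigma_{pE}\Sigma_{EE}^{-1}\Sigma_{El}$$
for each point $p$ and line $l$. We thus obtain vectors $\vec p,\vec l\in\mathbb R^3$ that are orthogonal exactly when $p$ lies on $l$. Every line misses a point, so $\vec l\ne0$. Of any two points, each lies on a line missing the other, so their vectors are independent. A third point's vector is in their span iff that point lies on their line. Hence the vectors $\vec p$ represent the matroid.

Conversely, take a representation $\vec p$, with normal vectors $\vec l$ for the lines. For $A$ invertible and $Q$ positive definite put $w_p=A\vec p$ and $w_l=Q^{-1}A^{-\top}\vec l$. Give $X_E$ covariance $Q$, and for $u\notin E$ let $X_u$ be $w_u^\top X_E$ plus independent normal noise of variance $\sigma^2$. Then $\Sigma_{pl}=\vec p\cdot\vec l$.

All other covariances, and all entries of $w_u$ and $Q^{-1}$, are non-zero rational functions of $(A,Q)$. Choose $(A,Q)$ so that none vanishes. The concentration matrix is diagonal outside $E$, and has
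$$K_{Eu}=-w_u/\sigma^2,\qquad K_{EE}=Q^{-1}+\sum_u w_uw_u^\top/\sigma^2 .$$
For large $\sigma$ its graph is $G$. □

By Example 2.3, neither sufficient condition is necessary.

## 4 A NECESSARY CONDITION FOR COMPATIBILITY

Let $L^2_0(X_v)$ be the space of square-integrable functions of $X_v$ with mean zero. Define
$$C_{uv}:L^2_0(X_v)\to L^2_0(X_u),\qquad C_{uv}f=\mathbb E[f\mid X_u].$$
The adjoint of $C_{uv}$ is $C_{vu}$, and $C_{uv}=0$ iff $u\perp v$.

**4.1 Lemma.** *Let $V$ be the disjoint union of $A$, $B$, $D$ and $\{b\}$, and let $c\in A$ and $a\in B$. If*
$$A\perp B\mid D\cup\{b\}\qquad\text{and}\qquad D\perp\{a,b\},$$
*then $C_{ca}=C_{cb}C_{ba}$ and $C_{ac}=C_{ab}C_{bc}$.*

**Proof:** The first hypothesis gives $a\perp c\mid D\cup\{b\}$, and the second gives $a\perp D\mid b$. Contraction and decomposition yield $a\perp c\mid b$. Therefore
$$\mathbb E[f(X_a)\mid X_c]=\mathbb E\big[\mathbb E[f(X_a)\mid X_b]\bigm| X_c\big].$$
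This is the first identity, and the second is its adjoint. □

The separation is common to all $a\in B$, but the marginal statement can be imposed for some $a$ and withheld for others. We use this freedom to write a program.

## 5 LAYOUTS

**5.1 Definition.** A *layout* consists of the following.

1. Two disjoint finite directed graphs, the *left* and *right sides*, with distinguished nodes $o$ and $o'$. Ignoring directions, they have no loops, multiple edges or triangles.
2. For each arrow $e$, a set $R_e$ of nodes of the opposite side, such that

   (∗) if $f\ne e$ and the tail of $e$ is an endpoint of $f$, then $R_e\cap R_f=\emptyset$.
3. A set $Z$ of *states*, where a state is a pair of a left node and a right node.

A *configuration* is a pair $(u,v)$ of directed walks starting at $o$ and $o'$. Its state is the pair of their last nodes. We link $(u,v)$ with $(ue,v)$ when $e$ extends $u$ and $v$ ends in $R_e$. Likewise we link $(u,v)$ with $(u,ve)$ when $e$ extends $v$ and $u$ ends in $R_e$. Links are undirected.

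The *run* is the connected component of the pair of empty walks. The layout is *blocked* if some configuration of the run has its state in $Z$. It is *open* if the run is finite and the layout is not blocked. □

**5.2 Lemma.** *No algorithm halts on all layouts, accepts the open ones, and rejects the blocked ones.*

**Proof:** Two-counter machines simulate Turing machines [15]. By the usual diagonal argument, no recursive set contains the machines that halt with outcome 1 and excludes those that halt with outcome 0. We turn a machine into a layout that is open in the first case and blocked in the second. The arithmetic coding follows Minsky [15] and Conway [4]. The device of keeping a history to make a computation reversible is taken from Bennett [1].

*Arithmetic.* Give each control state $j$ its own prime $p_j\ge5$. Code control state $j$ with counters $n_1,n_2$ by $N=2^{n_1}3^{n_2}p_j$, and let $m=6\prod_jp_j$. The residue $r$ of $N$ modulo $m$ determines the control state and both zero tests. So either $r$ signals a halt and its outcome, or the next step multiplies $N$ by a positive rational that depends only on $r$. Its denominator divides $m$ and $r$, so the step has the form
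$$mq+r\ \longmapsto\ a_rq+b_r$$
with integers $a_r\ge1$ and $b_r\ge0$. Residues that code nothing are treated as halting.

*Flowcharts.* We use a left and a right stack over the symbols $\{z,s\}$, and three kinds of instruction.

- A *pop* has one entry and two exits, labelled $z$ and $s$. It removes the top symbol of a given stack and leaves by the exit with that label.
- A *push* has two entries, labelled $z$ and $s$, and one exit. It puts the label of the entry used on a given stack.
- A *no-op* has one entry and one exit.

Entries and exits are called *terminals*. Wires lead from exits to entries, with at most one wire at any terminal.

The flowchart starts at a no-op with empty stacks. It pushes $zs^{N_0}$ on the left, where $N_0$ is the initial code, and goes to step 1 below. Each round begins with $zs^N$ on the left stack.

1. A binary tree of right pushes merges all the wires that lead to this step. Call the resulting right stack $w$.
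2. Enter a right push by its entry $z$, and then a chain of $m$ left pops joined by their $s$-exits. The last $s$-exit returns to the entry $s$ of the push. If $N=mq+r$, control eventually leaves by the $z$-exit of pop number $r+1$. The left stack is then empty and the right stack is $wzs^q$.
3. If $r$ is halting, stop at a no-op reserved for $r$. Otherwise enter a left push reserved for $r$ by its entry $z$, and then a right pop. The $s$-exit of the pop leads through $a_r-1$ left pushes of $s$ back to the entry $s$ of that push. The $z$-exit leads through $b_r$ left pushes of $s$ to step 1.

A full round leaves $zs^{a_rq+b_r}$ on the left stack. Thus the flowchart simulates the machine, and it never pops an empty stack.

Give each instruction a *home* side. For a push or pop this is the side opposite to its stack. For a no-op it is arbitrary, except that the starting no-op has its home on the left. By inserting two or three no-ops on every wire, we arrange that each wire joins instructions with different homes and that no two wires join the same pair of instructions.

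*The two sides.* The left side has a directed cycle $o\to\sigma_1\to\sigma_2\to\sigma_3\to o$ for each $\sigma\in\{z,s\}$. For each instruction with its home on the left it also has a *leg*
$$o=\ell_0\to\ell_1\to\dots\to\ell_{10}.$$
These pieces share only $o$. The right side is built in the same way around $o'$.

We now draw *tracks*. These are sequences of states in which each step changes one coordinate along one arrow, in either direction. The set $R_e$ consists of the values of the unchanged coordinate in the steps along $e$.

*Tracks for instructions.* Consider an instruction with its home on the left, and write $(i,y)$ for $(\ell_i,y)$ on its leg. The other case is the mirror image. The track begins
$$(t-1,o'),\ (t,o'),$$
with $t$ chosen below. For a no-op these two states are the entry and the exit. For a push or pop, $(t-1,o')$ is the unlabelled terminal, and the track forks at $(t,o')$ into the two branches
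$$(t,\sigma_3),\ (t\pm1,\sigma_3),\ (t\pm1,\sigma_2),\ (t\pm2,\sigma_2),\ (t\pm2,\sigma_1),\ (t\pm3,\sigma_1),\ (t\pm3,o'),\ (t\pm4,o').$$
The sign is $+$ for $\sigma=s$ and $-$ for $\sigma=z$. The last state is the terminal labelled $\sigma$.

In each case the entries have leg positions of one parity and the exits have the other. Choose $t\in\{5,6\}$ so that entries are even for left homes and odd for right homes. For the starting no-op take $t=1$, so that its entry is $(o,o')$.

*Tracks for wires.* A wire joins terminals $(\ell_\alpha,o')$ and $(o,\ell'_\beta)$, where $1\le\alpha,\beta\le10$ and, by the choice of parities, $\alpha\equiv\beta\pmod 2$. Suppose $\alpha\le\beta$; otherwise exchange the sides. Starting from positions $(\alpha,0)$ on the two legs, make $\beta$ double steps. Each raises the right position by one and then changes the left position by one. The left position goes up in the first $(\beta-\alpha)/2$ double steps and down in the rest. The track ends at $(0,\beta)$, and all its interior states have both positions between 1 and 10.

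Finally, let $Z$ consist of the exits of the halting no-ops with outcome 0.

*Verification.* Tracks do not repeat states, and they meet only at terminals. Left and right steps alternate along each track and across each terminal. So the only states with two steps in the same coordinate are the forks. At a fork both arrows, from $s_3$ and from $z_3$, point toward the fork. This proves (∗).

Each configuration has at most one left link. Indeed, if a link extends its left walk, then (∗) excludes all other left links. Otherwise a left link can only delete the last arrow of that walk. The same holds on the right, and the initial configuration has just one link. Hence the run is a path beginning at the initial configuration.

Represent a stack by the walk around the cycles of its symbols, bottom symbol first. Represent control at a terminal by appending, on the home side, the leg up to that terminal's position. Following a wire's track removes one leg and appends the next. Following a branch from the unlabelled terminal removes the last cycle of the opposite walk and arrives at the terminal with that cycle's label. Following it in reverse appends that cycle.

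The run therefore traces the computation of the flowchart. If the machine halts, the run ends at the exit of the corresponding no-op and visits no other halting no-op. □

The next lemma turns a finite run into matrices, in the manner familiar from word problems for finite semigroups [8].

**5.3 Lemma.** *For an open layout and any sufficiently large $k$, there are $k\times k$ matrices $S_e$ with the following property. For every $\theta>0$ there are $k\times k$ matrices $T_{xy}=T_{yx}^\top$, for $x,y$ on opposite sides, such that:*

1. *$T_{ca}=\theta S_eT_{ba}$ for each arrow $e=(c\to b)$ and each $a\in R_e$.*
2. *$T_{xy}=0$ for $(x,y)\in Z$.*
3. *$T_{oo'}\ne0$.*

**Proof:** On each side, index coordinates by the walks that occur in the run, and pad with zeros to size $k$. Let $S_e[u,u']$ be 1 if $u'=ue$, and 0 otherwise. For $x$ on the left, let $T_{xy}[u,v]$ be $\theta^{-|u|-|v|}$ if $(u,v)$ is in the run and has state $(x,y)$, and 0 otherwise.

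Let $e=(c\to b)$ be a left arrow and let $a\in R_e$. A configuration $(u,v)$ with state $(c,a)$ is in the run iff $(ue,v)$ is. This gives item 1 for left arrows, and right arrows are symmetric. Items 2 and 3 are immediate. □

## 6 COMPLEXITY ANALYSIS

**6.1 Theorem.** *Compatibility is undecidable. More generally, for any class of distributions that includes the normal ones, it is undecidable whether a given pair of graphs has a realization in that class.*

**Proof:** We first build two graphs from a layout, and then list the statements that their missing edges impose. Next we show that for a blocked layout these statements force $o\perp o'$ in every distribution. Last, for an open layout we construct a normal distribution that respects all the missing edges and has $o\not\perp o'$.

### 6.1.1 Construction

Let $W$ consist of the nodes of the layout and a *midpoint* $m_e$ for each arrow $e$. Let $V=W\cup W^*$, where $W^*$ has a new vertex $w^*$ for each $w\in W$. The edges of $G$ are:

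1. $c-m_e$ and $m_e-b$, for each arrow $e=(c\to b)$.
2. $w-w^*$, for each $w\in W$.
3. All pairs within $W^*$.

For $e=(c\to b)$ put
$$D_e=\{c^*,m_e^*\}\cup\{m_f: f\ne e,\ c\text{ is an endpoint of }f\}.$$
The graph $H$ has all edges except:

4. Those between $D_e$ and $\{b\}\cup R_e$, for each arrow $e=(c\to b)$.
5. The pairs $xy$ with $(x,y)\in Z$.

A *candidate* is a pair $(G',H')$ of spanning subgraphs of $G$ and $H$ such that $oo'$ is an edge of $H'$.

### 6.1.2 Constraints

The neighbors of the set $\{c,m_e\}$ in $G$ are exactly $D_e\cup\{b\}$. Let $B_e$ be the set of all remaining vertices; it contains the whole opposite side. Any realization of a candidate satisfies the following list $\mathcal L$ of statements:

- $\{c,m_e\}\perp B_e\mid D_e\cup\{b\}$, for each arrow $e=(c\to b)$.
- $D_e\perp\{a,b\}$, for each arrow $e=(c\to b)$ and each $a\in R_e$.
- $x\perp y$, for each $(x,y)\in Z$.

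By Lemma 4.1, every distribution satisfying $\mathcal L$ has
$$C_{ca}=C_{cb}C_{ba},\qquad C_{ac}=C_{ab}C_{bc}\qquad(e=(c\to b),\ a\in R_e).\tag{1}$$

### 6.1.3 Blocked implies Incompatibility

Take any distribution satisfying $\mathcal L$. For a walk $u=(x_0,\dots,x_n)$ let $C_u=C_{x_0x_1}\cdots C_{x_{n-1}x_n}$, which is the identity if $n=0$. To a configuration $(u,v)$ with state $(x,y)$ assign the operator
$$C_u\,C_{xy}\,C_v^{\dagger}:\ L^2_0(X_{o'})\to L^2_0(X_o),$$
where $\dagger$ denotes the adjoint. By (1), linked configurations receive the same operator. So every configuration of the run receives $C_{oo'}$.

If the layout is blocked, one of these configurations has $C_{xy}=0$. Hence $\mathcal L$ implies $o\perp o'$, and no distribution realizes a candidate.

### 6.1.4 Open implies Compatibility

Suppose the layout is open. Take $S_e$ and $T_{xy}$ from Lemma 5.3 with $\theta=\eta^2$. We define two symmetric matrices $\Sigma$ and $M$, with $k\times k$ blocks indexed by $W$ and with identity blocks on the diagonal. For each arrow $e=(c\to b)$, each $a\in R_e$ and each state $(x,y)$, put
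$$\Sigma_{cb}=\eta^2S_e,\qquad \Sigma_{m_eb}=\eta S_e,\qquad \Sigma_{xy}=\varepsilon T_{xy},\qquad \Sigma_{m_ea}=\varepsilon\eta S_eT_{ba},$$
$$M_{cm_e}=-\eta I,\qquad M_{m_eb}=-\eta(1-\eta^2)S_e .$$
All other off-diagonal blocks, apart from the transposes of these, are zero. Choose $\eta>0$ small, and then $\varepsilon>0$ small, so that both matrices are within $1/10$ of the identity in operator norm. Then $\Sigma$ and $N=2M-\Sigma^{-1}$ are positive definite.

Let $X_W$ be normal with covariance $\Sigma$. Let $X_{W^*}=NX_W+\xi$, where $\xi$ is independent normal noise with covariance $N$. The joint concentration matrix is
$$\begin{pmatrix}\Sigma^{-1}+N&-I\\-I&N^{-1}\end{pmatrix}=\begin{pmatrix}2M&-I\\-I&N^{-1}\end{pmatrix},$$
so the concentration graph is contained in $G$. Moreover,
$$\operatorname{Cov}(X_{W^*},X_W)=2M\Sigma-I.\tag{2}$$

Fix $e=(c\to b)$ and $y\in\{b\}\cup R_e$. If $f\neq e$ has $c$ as an endpoint, then $\Sigma_{m_fy}=0$. For $y=b$ this holds because there are no multiple edges, and for $y\in R_e$ it holds by (∗). The definitions and Lemma 5.3 also give
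$$\Sigma_{m_ey}=\eta S_e\Sigma_{by},\qquad\Sigma_{cy}=\eta^2S_e\Sigma_{by}.$$
It follows that
$$(M\Sigma)_{cy}=\Sigma_{cy}-\eta\Sigma_{m_ey}=0,$$
$$(M\Sigma)_{m_ey}=\Sigma_{m_ey}-\eta\Sigma_{cy}-\eta(1-\eta^2)S_e\Sigma_{by}=0.$$
By (2), $c^*$ and $m_e^*$ are uncorrelated with $y$. Thus every member of $D_e$ is uncorrelated with $y$. Also $\Sigma_{xy}=0$ for $(x,y)\in Z$, while $\Sigma_{oo'}\ne0$. So the covariance graph is contained in $H$ and has the edge $oo'$. This normal distribution realizes a candidate.

A layout has finitely many candidates. Given a decision procedure for realizability in the class, we could test them all and accept if one is realizable. This would accept every open layout and reject every blocked one, contrary to Lemma 5.2. □

**6.2 Corollary.** *Theorem 6.1 remains true when the concentration graph is required to be moral.*

**Proof:** Enlarge each candidate by a new vertex for each edge $uv$ of $G'$, adjacent in $G'$ to $u$ and $v$ only. Extend $H'$ to the new vertices in all possible ways. The enlarged $G'$ is the moral graph of the dag in which each new vertex is a child of its two neighbors.

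A realization of an enlarged candidate still satisfies $\mathcal L$ on $V$, since $D_e\cup\{b\}$ still separates $\{c,m_e\}$ from $B_e$. Conversely, extend the distribution of Section 6.1.4 by the variables $\delta(X_u+X_v)+\xi_{uv}$, with independent standard normal noises. For small $\delta>0$ this realizes an enlarged candidate. □

**6.3 Corollary.** *No computable function of $|V|$ bounds the dimensions needed to realize those pairs that have a normal realization.*

**Proof:** For fixed dimensions, realizability is a sentence about the real field and so is decidable. □

## 7 FINITE VARIABLES

**7.1 Theorem.** *It is undecidable whether a list of marginal and saturated statements implies that two given variables are independent. This holds over any class of distributions that includes the strictly positive distributions on finite sets.*

**Proof:** For a blocked layout, $\mathcal L$ implies $o\perp o'$ by Section 6.1.3. It remains to find, for an open layout, a strictly positive finite distribution that satisfies $\mathcal L$ and has $o\not\perp o'$. The first three parts of the proof treat one side at a time, including its midpoints and starred vertices. The last part joins the two sides. The word "node" continues to mean a node of the layout.

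### 7.1.1 One side

Let each variable take values in $\{\pm1\}^h$, with $k=2^h-1$ large enough for Lemma 5.3. A *monomial* is a product of distinct bits. The $k$ non-constant monomials $\chi$ in $h$ bits index the coordinates of our matrices. We write $\chi(v)$ for $\chi(X_v)$, and $|\chi|$ for the degree.

Under the reference law $p_0$, the pairs formed by a bit of $w$ and the corresponding bit of $w^*$ are independent. Each pair has uniform marginals and correlation $1/2$.

If a monomial $\nu$ never uses both bits of a pair, its *shadow* $\nu^*$ is obtained by starring all its unstarred bits. The conditional expectation of $\nu$ given all the starred bits is a non-zero multiple of $\nu^*$. Consequently:

(†) If $\nu_1,\nu_2,\dots$ have distinct shadows, the matrix $\mathbb E_0[\nu_i\nu_j^*]$ is diagonal and invertible.

For $k\times k$ matrices $J_e$ define
$$\Delta(c,m)=\sum_\chi\chi(c)\chi(m),\qquad J_e(m,b)=\sum_{\chi,\chi'}J_e[\chi,\chi']\,\chi(m)\chi'(b).$$
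Consider the laws
$$p\ \propto\ p_0\cdot\Big(1+\sum_\nu t_\nu\nu^*\Big)\prod_{e=(c\to b)}\big(1+\eta\Delta(c,m_e)\big)\big(1+\eta J_e(m_e,b)\big).\tag{3}$$
Here $\nu$ ranges over two kinds of monomial: $\chi(x)$ for a node $x$, and $\mu\chi(b)$ for an arrow $e=(c\to b)$ and a non-constant monomial $\mu$ in the bits of $D_e$.

These monomials have distinct shadows. Only those from different arrows need checking. A coincidence between arrows with different heads would make each head the tail of the other arrow. A coincidence between arrows with the same head would require a midpoint shared by their tails, giving a triangle. Both are excluded.

We impose one equation for each $\nu$:
$$\mathbb E\chi(x)=0,\qquad\operatorname{Cov}(\mu,\chi(b))=0 .$$
They hold at $\eta=0$, $t=0$, for any $J$. At that point their Jacobian in $t$ is the matrix in (†). For any fixed $J^\circ$, the implicit function theorem gives an analytic solution $t(\eta,J)$ near $(0,J^\circ)$, with $t(0,J)=0$. The resulting law is strictly positive, every node is uniform, and $D_e\perp b$ for each arrow $e=(c\to b)$.

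### 7.1.2 The matrices on the arrows

Fix $e=(c\to b)$ and write $m=m_e$. Summing (3) over $X_m$ shows that the conditional law of $X_c$, given $X_{D_e}$ and $X_b$, is proportional to
$$\omega\cdot\Big(1+\eta\,\mathbb E_m\Delta(c,m)+\eta^2\operatorname{Cov}_m\big(\Delta(c,m),J_e(m,b)\big)+O(\eta^3)\Big).$$
The subscript $m$ refers to the law $p_0(X_m\mid X_{m^*})$. The weight $\omega=p_0(X_c\mid X_{c^*})(1+O(\eta))$ depends only on $X_c$ and $X_{D_e}$. Using the subscript $c$ in the same way, we get
$$\mathbb E[\chi(c)\mid X_{D_e},X_b]=\alpha(X_{D_e})+\eta^2\sum_{\chi_1}\operatorname{Cov}_c\big(\chi(c),\chi_1(c)\big)\operatorname{Cov}_m\big(\chi_1(m),J_e(m,b)\big)+O(\eta^3)$$
for some function $\alpha$.

Multiply by $\chi'(b)$ and take expectations. The term $\alpha$ contributes nothing, since $D_e\perp b$. In the next term we may use $p_0$, at a cost of $O(\eta^3)$. Under $p_0$ the variables at $c^*$, $m^*$ and $b$ are independent. The mean of $\operatorname{Cov}_c(\chi,\chi_1)$ is $1-4^{-|\chi|}$ if $\chi_1=\chi$ and zero otherwise, and likewise at $m$. Thus
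$$\eta^{-2}\,\mathbb E[\chi(c)\chi'(b)]=(1-4^{-|\chi|})^2J_e[\chi,\chi']+O(\eta).$$

The left side therefore extends analytically to $\eta=0$, where it is an invertible linear function of $J$. Choose $J^\circ$ so that its value there is $S_e[\chi,\chi']$. A second application of the implicit function theorem gives $J=J(\eta)$ with
$$\mathbb E[\chi(c)\chi'(b)]=\eta^2S_e[\chi,\chi']\tag{4}$$
for all arrows and all small $\eta$. These laws tend to $p_0$ as $\eta\to0$.

### 7.1.3 Functions of the starred variables

For a node $a$ of the opposite side, let $E_a=\{e:a\in R_e\}$. By (∗), these arrows have distinct tails, and none of their heads is one of their tails. Consider the set of the following functions:

1. The constant 1.
2. $\chi(x)$, for each node $x$ that is not a tail in $E_a$.
3. $\mu-\mathbb E\mu$ and $(\mu-\mathbb E\mu)\chi(b)$, for $e=(c\to b)\in E_a$ and $\mu$ a non-constant monomial of $D_e$.

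As $\eta\to0$ they tend to monomials, and distinct members of the set give distinct shadows. In view of Section 7.1.1, and because heads are not tails, the only new case is that of monomials $\mu,\mu'$ from different arrows $e,e'$. If their shadows agree, they involve only the midpoint of an arrow joining the two tails. That arrow is neither $e$ nor $e'$, so the midpoint is unstarred in both and $\mu=\mu'$.

By (†) and continuity, for small $\eta$ the expectations of a function of the starred variables against all members of the set can be prescribed arbitrarily. The same holds with the empty set in place of $E_a$. Fix one $\eta>0$ that works in all these cases on both sides, and take $T$ from Lemma 5.3 with $\theta=\eta^2$.

Using the empty set, choose for each node $x$ and each $\chi$ a mean-zero function $g_{x,\chi}$ of the starred variables. We require $\mathbb E[g_{x,\chi}\,\chi'(x')]$ to be 1 for $(x',\chi')=(x,\chi)$ and 0 otherwise.

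Using $E_a$, choose for each coordinate $\psi$ of $a$ a function $f_{a,\psi}$ of the starred variables. We require it to be orthogonal to the functions of kinds 1 and 3, and to satisfy
$$\mathbb E[f_{a,\psi}\,\chi(x)]=T_{xa}[\chi,\psi]\tag{5}$$
whenever $x$ is not a tail in $E_a$.

Then (5) also holds at the tail $c$ of any $e=(c\to b)\in E_a$. Indeed, $f_{a,\psi}$ does not involve $X_c$ or $X_{m_e}$, so by (3) we may replace $\chi(c)$ by $\gamma=\mathbb E[\chi(c)\mid X_{D_e},X_b]$. Since $D_e\perp b$, the difference $\gamma-\mathbb E[\gamma\mid X_b]$ is a combination of functions of kind 3. By (4),
$$\mathbb E[\gamma\mid X_b]=\eta^2\sum_{\chi'}S_e[\chi,\chi']\chi'(b).$$
So the left side of (5) equals $(\eta^2S_eT_{ba})[\chi,\psi]=T_{ca}[\chi,\psi]$.

### 7.1.4 Joining the sides

Let $p_L$ and $p_R$ be the laws of the two sides. With $x$ ranging over left nodes and $y$ over right nodes, put
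$$F=\sum_{y,\psi}f_{y,\psi}\,g_{y,\psi}+\sum_{x,\chi}g_{x,\chi}\,f_{x,\chi}-\sum_{x,\chi,y,\psi}T_{xy}[\chi,\psi]\,g_{x,\chi}\,g_{y,\psi}.$$
In each product, the first factor is a mean-zero function of the left starred variables and the second is a mean-zero function of the right ones. Hence, for small $\varepsilon>0$,
$$p_L\,p_R\,(1+\varepsilon F)$$
is a strictly positive distribution with marginals $p_L$ and $p_R$. It factors over the cliques of $G$, so it satisfies the saturated statements of $\mathcal L$.

Multiply $F$ by $\psi(y)$ and integrate against $p_R$. By (5) the last two sums cancel, leaving $f_{y,\psi}$. Therefore, for every function $\phi$ of the left side,
$$\mathbb E[\phi\,\psi(y)]=\varepsilon\,\mathbb E[\phi\,f_{y,\psi}].$$
Taking $\phi$ of kind 3, which has mean zero, shows that $D_e\perp\{b,y\}$ for each left arrow $e=(c\to b)$ and each $y\in R_e$. Right arrows are symmetric. Taking $\phi=\chi(x)$ gives
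$$\mathbb E[\chi(x)\psi(y)]=\varepsilon T_{xy}[\chi,\psi].$$
So $x\perp y$ for $(x,y)\in Z$, while $o\not\perp o'$. Lemma 5.2 completes the proof. □

**7.2 Corollary.** *Marginal and saturated statements together have no recursively enumerable axiom system that is sound and complete for finite distributions, or for strictly positive finite distributions.*

**Proof:** The invalid implications can be enumerated by trying each size of state space and deciding a sentence about the real field. Such an axiom system would enumerate the valid ones as well, contradicting Theorem 7.1. □

**7.3 Remark.** The finite distribution above satisfies $\mathcal L$, but we have not shown that it satisfies every marginal statement read from $H$. Problem 2.2 restricted to finite variables is therefore not settled here. □

## References

[1] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17, 1973.

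[2] T. Boege. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589, 2021.

[3] T. Boege, T. Kahle, A. Kretschmer and F. Röttger. The geometry of Gaussian double Markovian distributions. *Scandinavian Journal of Statistics* 50, 2023.

[4] J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.

[5] D. R. Cox and N. Wermuth. Linear dependencies represented by chain graphs. *Statistical Science* 8, 1993.

[6] D. Geiger, A. Paz and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation* 91, 1991.

[7] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21, 1993.

[8] Y. Gurevich. The word problem for certain classes of semigroups. *Algebra i Logika* 5, 1966.

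[9] G. Kauermann. On a dualization of graphical Gaussian models. *Scandinavian Journal of Statistics* 23, 1996.

[10] E. J. Kim, A. de Mesmay and T. Miltzow. Representing matroids over the reals is $\exists\mathbb R$-complete. *Discrete Mathematics and Theoretical Computer Science* 26, 2024.

[11] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[12] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69, 2023.

[13] C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv preprint, 2024.

[14] Y. Li, K. Korb and L. Allison. The complexity of morality: checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

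[16] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 1988.

[17] J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data*, Springer, 1994.

[18] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 2003.

[19] J. Textor, A. Idelberger and M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015. arXiv:1508.00280.

[20] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. *UAI*, 1993. arXiv:1303.1501.
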